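\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,float,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Bin}{Bin}
\def\cX{\mathcal{X}}
\def\bbR{\mathbb{R}}
\def\eps{\epsilon}
\floatstyle{ruled}
\newfloat{algo}{thp}{lop}
\floatname{algo}{Algorithm}

\begin{document}
\title{The Exact Separation Needed \\ to Cluster Data of Mixed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We study the clustering of $N$ points sampled from connected sets of different dimensions, with no smoothness assumed. Arias-Castro showed that methods based on pairwise distances make no mistake when every gap between clusters is much larger than the sampling resolution of the sparsest cluster. For clusters of comparable sizes, we determine the gap needed in the worst case, constant included. Let $r_d=(\log N/(aN))^{1/d}$, where $a$ bounds the sampling density from below. For two clusters of dimensions $d\le d'$, the threshold is $2r_d$ if $d'=d$, it is $r_d$ if $d<d'\le 2d$, and it is zero if $d'>2d$. In the last case one cluster may lie inside the other. Extracting connected components at several scales attains these thresholds without knowledge of the dimensions or the number of clusters. Below the first threshold no method beats random guessing. Below the second we find the optimal exponent of the error rate. We also show that the spectral method of Ng, Jordan and Weiss, with the Gaussian kernel, attains the first threshold, which removes a factor $\sqrt{\log N}$ from the earlier guarantee.\par}

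\section{Introduction}

A neighborhood graph recovers clusters when its scale is large enough to connect each of them and too small to bridge the gaps. If the clusters have different dimensions, the one of highest dimension dictates the scale, and every gap has to exceed it. This is the requirement in the main results of Arias-Castro~\cite{AC}. He proved it nearly optimal for clusters of equal dimension, and remarked that local estimates of density or dimension might relax it otherwise. We find exactly how far it can be relaxed.

\subsection{Mathematical framework}\label{sec:setting}

For $k=1,\dots,K$, the cluster $\cX_k$ consists of $N_k$ points drawn from a distribution $\Psi_k$ with connected support $T_k\subset[0,1]^D$. All points are independent and are observed without labels. Their total number is $N$. We keep $D$ and $K$ fixed and let every $N_k\to\infty$. Put
\[
\Lambda_k=N_k\Psi_k,\qquad \delta_{k\ell}=\dist(T_k,T_\ell),\qquad \delta=\min_{k\ne\ell}\delta_{k\ell}.
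\]
The supports may intersect. A method is {\em perfectly accurate} if it returns the partition $\cX_1,\dots,\cX_K$.

We call the model {\em $(a,b)$-regular} if there are dimensions $d_k\in\{1,\dots,D\}$ such that
\begin{align}
\Lambda_k(B(x,s))&\ge aNs^{d_k}, && x\in T_k,\ 0<s\le 1/b,\label{eq:low}\\
\Lambda_k(B(x,s))&\le bNs^{d_k}, && x\in\bbR^D,\ s>0.\label{eq:up}
\end{align}
Here $a,b>0$ are constants, so $N_k\asymp N$. The sampling resolution in dimension $d$ is
\[
r_d=\Big(\frac{\log N}{aN}\Big)^{1/d}.
\]

In~\cite{AC}, $T_k$ is the $\tau$-neighborhood of a surface $S_k\in\mathcal S_{d_k}(\kappa)$, and $\Psi_k$ is uniform up to a factor $\kappa$. The class $\mathcal S_d(\kappa)$ consists of the connected sets $S$ for which the $d$-volume of $S\cap B(x,s)$ lies between $s^d/\kappa$ and $\kappa s^d$ whenever $x\in S$ and $s\le\diam(S)$. That model is regular when $N_k\asymp N$, $\diam(S_k)\asymp1$ and $\tau=0$. Theorem~\ref{th:main} below uses \eqref{eq:low} only for $s\ge r_{d_k}$, so it also covers noise $\tau\prec \min_k r_{d_k}$. Theorems~\ref{th:gen} and~\ref{th:NJW} allow arbitrary sizes, diameters and noise levels.

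\subsection{In this paper}

For a regular model, \cite[Th.~1]{AC} requires $\delta\gg\max_k r_{d_k}$ for the method of connected components. For spectral clustering with the Gaussian kernel, \cite[Th.~2]{AC} requires a further factor $\sqrt{\log N}$. We show that the threshold for a pair of clusters of dimensions $d\le d'$ is $c_*(d,d')\,r_d$, where
\begin{equation}\label{eq:c}
c_*(d,d')=\begin{cases}2,& d'=d,\\ 1,& d<d'\le 2d,\\ 0,& d'>2d.\end{cases}
\end{equation}
Thus a curve and a two-dimensional surface need a gap of $\log N/(aN)$, where \cite{AC} asks for more than $(\log N/N)^{1/2}$. A curve and a three-dimensional body need no gap.

Section~\ref{sec:methods} gives an algorithm that attains \eqref{eq:c} for all pairs at once. It also shows that single linkage and the spectral method, both unmodified, attain it when the dimensions are equal. Section~\ref{sec:opt} shows that neither the constants nor the boundary $d'=2d$ can be improved. In particular, we prove that a constant error rate is unavoidable below $2r_d$ for every $d$. A bound of this kind was obtained in \cite[Ths.~5 and 6]{AC} up to a constant for $d=1$ and up to logarithmic factors for $d=2$, and was left open for $d\ge3$. Outliers are treated in Section~\ref{sec:out}, tuning and limitations in Section~\ref{sec:disc}, and the proofs in Section~\ref{sec:proofs} and Appendix~\ref{sec:aux}.

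\subsection{Related work}

Sharp connectivity thresholds for a fixed density are classical~\cite{Pen}. Closer to our setting, Maier, Hein and von Luxburg~\cite{MHL} show that a mutual nearest-neighbor graph identifies a cluster under conditions involving that cluster alone, given its distance to the others. Kinger, Dyballa and Zucker~\cite{KDZ} locate, between two distinct constants, the gap at which this graph joins two manifolds of the same dimension. Little, Maggioni and Murphy~\cite{LMM} analyze spectral clustering with a path-based metric for separated clusters among outliers. Rates for cluster trees are given in~\cite{CDKL,BNRSW}. To our knowledge, the threshold \eqref{eq:c} has not been identified before.

For {\em smooth} surfaces, tangent information allows smaller gaps~\cite{ACL} and helps resolve intersections~\cite{ALZ,GHL,CL}. The closest such work is that of Aamari and Berenfeld~\cite{AB}, who recover possibly intersecting smooth manifolds of different dimensions by removing them in order of increasing dimension. We use the same order, but assume no smoothness. The other ingredients of our algorithm are also known: unions of balls~\cite{DW}, core points~\cite{DBSCAN}, repeated runs at growing radii~\cite{VDBSCAN}, and grouping by local density and dimension~\cite{HRS}. Our contribution is a combination of them that is provably optimal.

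Hofmeyr~\cite{Hof} shows that spectral clustering approaches maximum margin clustering as the bandwidth vanishes. Lemma~\ref{lem:spec} is a quantitative statement in that spirit, for the row-normalized embedding of~\cite{NJW}. Our lower bounds follow the scheme of Assouad~\cite{Yu}. Hiding a gap among many regions that may be empty by chance is an idea used in \cite[Lem.~2]{AC} and~\cite{BRSW}.

\subsection{Additional notation}

Balls $B(x,s)$ and neighborhoods $B(T,s)$ are closed subsets of $\bbR^D$. As in~\cite{AC}, $\prec$ stands for $O(\cdot)$, $\ll$ for $o(\cdot)$, and $\asymp$ for equality of orders. ``With high probability'' means with probability tending to one. Distributions and scales may vary with $N$, while $a,b,c,\eta,m$ and $J$ are fixed.

\section{Clustering methods based on pairwise distances}\label{sec:methods}

\subsection{Extracting connected components at several scales}

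Algorithm~\ref{algo} removes the densest clusters first. It uses only pairwise distances, since the components of $U$ correspond to those of the graph joining core points at distance at most $2\eps_j$. The radius $2\eps_j$ for linking core points and the radius $\eps_j$ for absorbing other points produce the constants 2 and 1 in \eqref{eq:c}.

\begin{algo}[ht]
\caption{Connected components at several scales}\label{algo}
\begin{tabular}{p{6in}}
{\bf Input:} the data; scales $\eps_1<\dots<\eps_J$; an integer $m\ge1$; a number $\eta\in(0,1)$.\\
{\bf Output:} disjoint clusters and a set of outliers.\\[.05in]
{\bf Steps:} Let $R$ be the whole data set. For $j=1,\dots,J$:\\
{\bf 1:} Call $x\in R$ a core point if $B(x,\eta\eps_j)$ contains at least $m$ points of $R$, counting $x$.\\
{\bf 2:} Let $U$ be the union of the balls of radius $\eps_j$ centered at the core points.\\
{\bf 3:} For each connected component of $U$, output the points of $R$ in it as a cluster.\\
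{\bf 4:} Replace $R$ by $R\setminus U$.\\
The points left at the end are declared outliers.
\end{tabular}
\end{algo}

\begin{theorem}\label{th:main}
Consider an $(a,b)$-regular model. Fix $\eta\in(0,1/6]$ and run Algorithm~\ref{algo} with $m=D+1$ and $\eps_d=(1+3\eta)r_d$ for $d=1,\dots,D$. If
\begin{equation}\label{eq:sep}
\delta_{k\ell}\ge(1+5\eta)\,c_*(d_k,d_\ell)\,r_{d_k}\qquad\text{whenever } k\ne\ell \text{ and } d_k\le d_\ell,
\end{equation}
then the algorithm is perfectly accurate with high probability. If \eqref{eq:sep} is assumed only for pairs of equal dimension, it still outputs $K$ clusters with high probability, and the proportion of misclassified points is $O_P\big(\sum_{d_k<d_\ell}r_{d_k}^{\,d_\ell-d_k}\big)$.
\end{theorem}

We deduce this in Section~\ref{pf:main} from a result that does not need regularity. Allow the data to include $N_0\ge0$ outliers $\cX_0$, drawn from an arbitrary distribution $\Psi_0$, and put $\Lambda_0=N_0\Psi_0$. Assign to each cluster a {\em level} $j(k)\in\{1,\dots,J\}$, and set $j(0)=J+1$. The algorithm is not told the levels. For $k\ge0$ define
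\[
F_k=\bigcup_{\ell:\,j(\ell)<j(k)}B\big(T_\ell,(1+\eta)\eps_{j(\ell)}\big).
\]

\begin{theorem}\label{th:gen}
Suppose that the levels can be assigned so that the following hold.
\begin{itemize}
\item[] {\bf (C1)} For $k\ge1$ and $x\in T_k$, $\ \Lambda_k\big(B(x,(1-\eta)\eps_{j(k)})\setminus F_k\big)\ge(1+\eta)\log N_k$.
\item[] {\bf (C2)} For $j\le J$, $\ n_j\lambda_j^{m-1}\to0$, where $n_j=\sum_{j(\ell)>j}N_\ell$ and $\lambda_j=\sup_x\sum_{j(\ell)>j}\Lambda_\ell(B(x,\eta\eps_j))$.
\item[] {\bf (C3)} If $k\neq\ell$ have the same level $j$, then $\delta_{k\ell}>2(1+\eta)\eps_j$.
\end{itemize}
Then, with high probability, Algorithm~\ref{algo} outputs $K$ clusters and correctly classifies every point of $\cX_k\setminus F_k$, for all $k\ge 0$. If moreover $\sum_k\Lambda_k(F_k)\to0$, it is perfectly accurate with high probability.
\end{theorem}

Section~\ref{pf:gen} contains the proof. Between different levels, what counts is the mass that the sparser cluster places near the denser one, and a gap is only one way of making it small. For example, a segment piercing a square at a right angle has $\Lambda_2(F_2)\asymp Nr_1^2\to0$.

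\subsection{Single linkage and spectral clustering}

Let $\phi:[0,\infty)\to[0,1]$ be non-increasing and let $\sigma>0$. The method of Ng, Jordan and Weiss~\cite{NJW} sets $W_{ij}=\phi(\|x_i-x_j\|/\sigma)$ for $i\ne j$, $W_{ii}=0$, $D_i=\sum_jW_{ij}$ and $Z_{ij}=W_{ij}/\sqrt{D_iD_j}$. It forms an $N\times K$ matrix of orthonormal eigenvectors of $Z$ for the $K$ largest eigenvalues, normalizes the rows to get unit vectors $v_1,\dots,v_N$, and applies $K$-means to them. As in~\cite{AC}, the initial centers are rows chosen greedily to be as close to orthogonal as possible.

\begin{theorem}\label{th:NJW}
Consider the model of Section~\ref{sec:setting}. Fix $\eta\in(0,1)$ and let $\eps$ satisfy
\begin{equation}\label{eq:eps}
\Lambda_k\big(B(x,(1-\eta)\eps)\big)\ge(1+\eta)\log N_k\qquad\text{for all } k \text{ and } x\in T_k.
\end{equation}
Then the following hold with high probability.
\begin{itemize}
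\item[(i)] For $2\eps\le t<\delta$, the clusters are the components of the graph joining points at distance at most $t$. In particular, single linkage stopped at $K$ clusters is perfectly accurate if $\delta>2\eps$.
\item[(ii)] The spectral method is perfectly accurate, provided $\phi(2\eps/\sigma)>0$ and
\begin{equation}\label{eq:kernel}
N^5\phi(\delta/\sigma)\ll\phi(2\eps/\sigma)\,\phi(\eta\eps/\sigma).
\end{equation}
For $\phi(s)=e^{-s^2/2}$, it suffices that $\delta^2\ge(4+\eta^2)\eps^2+11\sigma^2\log N$.
\end{itemize}
\end{theorem}

Section~\ref{pf:NJW} contains the proof. By the volume estimate in \cite[Lem.~1]{AC}, the scale $\sigma$ required in \cite[Ths.~1 and 2]{AC} is such that \eqref{eq:eps} holds for some $\eps\ll\sigma$. The right side of \eqref{eq:kernel} then tends to one for the kernels considered there, and both theorems follow. The gain comes from letting $\sigma$ be much {\em smaller} than $\eps$. In a regular model with a common dimension $d$, Gaussian spectral clustering succeeds when $\delta\ge cr_d$, for any $c>2$ and any bandwidth $\sigma\ll r_d/\sqrt{\log N}$.

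\section{Optimality in terms of separation}\label{sec:opt}

In this section $K=2$. A {\em method} is any rule, possibly randomized, that splits the data into two groups. It may know the sizes, the dimensions and all the constants. Its {\em error rate} is the proportion of mislabeled points under the better of the two ways of naming the groups. In Theorems~\ref{th:same} and~\ref{th:mixed}, $N$ is even and $N_1=N_2=N/2$. The models we construct also belong to the framework of~\cite{AC}, with $\tau=0$ and $\kappa$ independent of $N$.

\subsection{Clusters of the same dimension}

\begin{theorem}\label{th:same}
Let $D\ge2$, $1\le d\le D$, $a>0$, $c\in(0,2)$ and $\eta>0$. There is $b$ with the following property. For every method there are $(a,b)$-regular models with $d_1=d_2=d$ and $\delta\ge cr_d$ in which its error rate exceeds $1/2-\eta$ with high probability.
\end{theorem}

Section~\ref{pf:same} contains the proof. As the gap crosses $2r_d$, the best worst-case performance therefore jumps from that of a coin toss to perfect accuracy.

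\subsection{Clusters of different dimensions}

\begin{theorem}\label{th:mixed}
Let $d<d'\le\min(2d,D)$, $a>0$, $c\in(0,1)$ and $\gamma\in(c^d,1)$. There are $b,c_0>0$ with the following property. For every method there are $(a,b)$-regular models with $d_1=d$, $d_2=d'$ and $\delta\ge cr_d$ in which, with high probability, its error rate is at least
\[
c_0\min\big(N^{-\gamma},\,r_d^{\,d'-d}\big).
\]
In particular, the probability of perfect accuracy tends to zero.
\end{theorem}

Section~\ref{pf:mixed} contains the proof. Taking $c$ and $\gamma$ small shows that, when no gap is assumed, the error rate $(\log N/N)^{d'/d-1}$ of Theorem~\ref{th:main} is of optimal order. The other term is also attained.

\begin{proposition}\label{prop:rate}
Consider an $(a,b)$-regular model with $d_1=d<d_2$ and $\delta\ge cr_d$, where $c\in(0,1)$. Let $\gamma<c^d$. Run one round of Algorithm~\ref{algo} with $m=D+1$ and $\eps=cr_d/(1+2\eta)$, and take all the removed points as the first group. If $\eta$ is small enough, the error rate is at most $N^{-\gamma}$ with high probability.
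\end{proposition}

Section~\ref{pf:rate} contains the proof. Hence, for $d<d'\le2d$ and a gap $cr_d$ with $c<1$, the supremum of the exponents $\gamma$ for which an error rate $N^{-\gamma}$ is achievable for every $b$ is
\[
\max\big(c^d,\ d'/d-1\big).
\]

\section{Robustness to outliers}\label{sec:out}

The guarantees of perfect accuracy in \cite[Sec.~4]{AC} keep the outliers away from the clusters. This is unnecessary for clusters of dimension less than $D/2$.

\begin{proposition}\label{prop:out}
In the setting of Theorem~\ref{th:main}, assume \eqref{eq:sep} and that all $d_k<D$. Suppose that the $N$ points include outliers, with $\Lambda_0(B(x,s))\le bNs^D$ for all $x$ and $s$. Suppose also that the support of $\Psi_0$ is at distance at least $(1+5\eta)r_{d_k}$ from each $T_k$ with $2d_k\ge D$. Then, with high probability, the algorithm stopped after round $D-1$ recovers the clusters and the outliers exactly.
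\end{proposition}

This is proved together with Theorem~\ref{th:main}.

\section{Discussion}\label{sec:disc}

\subsection{Selecting the scales}

The only feature of the model used by the algorithm in Theorem~\ref{th:main} is $a$. The proof verifies (C1) and (C2) for any scales with $(1+3\eta)r_d\le\eps_d\le N^{-1/d+o(1)}$. If $a$ is unknown, one may therefore take $\eps_d=(\omega_N\log N/N)^{1/d}$ with $\omega_N\to\infty$ slowly. The required gaps grow by a factor of order $\omega_N^{1/d}$, and none is needed when $d'>2d$. For the Gaussian spectral method, Theorem~\ref{th:NJW} puts no lower limit on $\sigma$. This is a statement about exact arithmetic, since very small bandwidths give ill-conditioned eigenvalue problems.

\subsection{Scope of the lower bounds}

The constants in \eqref{eq:c} are the smallest that are valid for all $b$. Our constructions need a larger $b$ as $c$ approaches the threshold, and we do not determine the best constant for a given $b$. They also use sets that are rough at scale $r_d$, which is consistent with the smaller gaps known for smooth surfaces~\cite{ACL}. We do not claim that Theorem~\ref{th:gen} is optimal for very unequal sizes or large noise.

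\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:gen}}\label{pf:gen}

The following lemma is proved in Appendix~\ref{pf:cover}.

\begin{lemma}\label{lem:cover}
Fix $\eta\in(0,1)$ and $m\ge1$, and let $A=\lceil(1+4/\eta)^D\rceil$.
\begin{itemize}
\item[(i)] Among any $mA$ points in a ball of radius $\eps$, some $m$ are within $\eta\eps$ of one another.
\item[(ii)] If $np\ge\beta\log n$ with $\beta>0$ fixed, then $P(\Bin(n,p)<mA)\le n^{-\beta+o(1)}$.
\item[(iii)] Let $\cX$ be a sample of size $n$ from $\Psi$. Let $T$ be compact and $F$ Borel, with $n\Psi(B(x,(1-\eta)\eps)\setminus F)\ge(1+\eta)\log n$ for all $x\in T$. Then, with high probability, every $x\in T$ is within $\eps$ of some $z\in\cX\setminus F$ such that $B(z,\eta\eps)$ contains at least $m$ points of $\cX\setminus F$.
\end{itemize}
\end{lemma}

Give each data point the level of its cluster, and consider two events.
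\begin{itemize}
\item[(E1)] For each $k\ge1$, the conclusion of Lemma~\ref{lem:cover}(iii) holds for $\cX_k,T_k,F_k$ and $\eps_{j(k)}$.
\item[(E2)] For each $j\le J$, no point of level above $j$ has $m-1$ other such points within distance $\eta\eps_j$.
\end{itemize}
The first has high probability by (C1). A union bound over a point and its $m-1$ neighbors shows that the second fails with probability at most $\sum_jn_j\lambda_j^{m-1}$, which tends to zero by (C2). We work on both events.

Let $U_j$ be the set $U$ of round $j$. We show by induction that
\begin{equation}\label{eq:sandwich}
\bigcup_{j(k)=j}T_k\ \subset\ U_j\ \subset\ \bigcup_{j(k)=j}B\big(T_k,(1+\eta)\eps_j\big).
\end{equation}
Assume this for the earlier rounds. When round $j$ starts, $R$ then has no point of level below $j$, and it contains $\cX_k\setminus F_k$ whenever $j(k)\ge j$. So for $j(k)=j$ the points $z$ given by (E1) are core points, which proves the first inclusion. By (E2), the ball of radius $\eta\eps_j$ around any core point contains a point of level exactly $j$. So every core point is within $\eta\eps_j$ of some $T_k$ of level $j$, which proves the second inclusion.

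By (C3), the compact sets on the right of \eqref{eq:sandwich} are disjoint. The part of $U_j$ in the $k$th of them is the union of $T_k$ and of balls that meet $T_k$, so it is connected. Round $j$ therefore outputs exactly one cluster for each $k$ of level $j$, and that cluster contains $\cX_k\setminus F_k$. By \eqref{eq:sandwich}, the points of $\cX_0\setminus F_0$ are never removed. Finally, the expected number of points in $\cX_k\cap F_k$ is $\Lambda_k(F_k)$, so Markov's inequality gives the last assertion. \qed

\subsection{Proof of Theorem \ref{th:main} and Proposition \ref{prop:out}}\label{pf:main}

We first show that, for $x\in\bbR^D$ and $r_{d_k}\le t\le\min(s,1/b)$,
\begin{equation}\label{eq:tube}
\Lambda_\ell\big(B(x,s)\cap B(T_k,t)\big)\prec Ns^{d_k}t^{d_\ell-d_k}.
\end{equation}
Take a maximal subset of $T_k\cap B(x,2s)$ with pairwise distances above $2t$. The balls of radius $t$ around its points are disjoint and lie in $B(x,3s)$. By \eqref{eq:low} and \eqref{eq:up}, there are at most $(b/a)(3s/t)^{d_k}$ of them. The concentric balls of radius $3t$ cover the set in \eqref{eq:tube}, and each has $\Lambda_\ell$-mass at most $bN(3t)^{d_\ell}$. This proves \eqref{eq:tube}.

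We apply Theorem~\ref{th:gen} with $j(k)=d_k$.

{\bf (C1):} Let $x\in T_\ell$ and $s=(1-\eta)\eps_{d_\ell}$. Since $\eta\le1/6$, we have $s\ge(1+3\eta/2)r_{d_\ell}$. For $d_k<d_\ell$ we have $\eps_{d_k}\ll s$, so \eqref{eq:tube} gives $\Lambda_\ell(B(x,s)\cap F_\ell)\ll Ns^{d_\ell}$, uniformly in $x$. Hence, for large $N$,
\[
\Lambda_\ell(B(x,s)\setminus F_\ell)\ge(1-o(1))\,aNs^{d_\ell}\ge(1+\eta)\log N.
\]

{\bf (C2):} We have $n_D=0$. For $d<D$, \eqref{eq:up} gives $\lambda_d\prec N\eps_d^{d+1}=N^{-1/d+o(1)}$. So $n_d\lambda_d^{D}\le N^{1-D/d+o(1)}\to0$.

{\bf (C3):} This follows from \eqref{eq:sep} for equal dimensions, because $(1+\eta)(1+3\eta)<1+5\eta$.

Now let $d_k<d_\ell$. Taking $s=\sqrt D$ in \eqref{eq:tube} gives
\begin{equation}\label{eq:mass}
\Lambda_\ell\big(B(T_k,(1+\eta)\eps_{d_k})\big)\prec N\eps_{d_k}^{\,d_\ell-d_k}.
\end{equation}
With Markov's inequality, this yields the bound on the proportion of errors. If $d_\ell>2d_k$, the right side of \eqref{eq:mass} is at most $N^{-1/d_k+o(1)}$. If $d_\ell\le2d_k$ and \eqref{eq:sep} holds, the left side is zero. So \eqref{eq:sep} implies $\sum_\ell\Lambda_\ell(F_\ell)\to0$, and Theorem~\ref{th:main} follows.

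For Proposition~\ref{prop:out}, take $J=D-1$ and $d_0=D$. The verification of (C2) and of \eqref{eq:mass} uses only the upper bound \eqref{eq:up} on $\Lambda_\ell$, so it applies to $\ell=0$, and we conclude in the same way. \qed

\subsection{Proof of Theorem \ref{th:NJW}}\label{pf:NJW}

Apply Lemma~\ref{lem:cover}(iii) with $m=2$ and $F=\emptyset$. With high probability, for each $k$, the balls of radius $\eps$ centered at $\cX_k$ cover $T_k$, and two points of $\cX_k$ are within $\eta\eps$ of each other. The graph joining points of $\cX_k$ at distance at most $2\eps$ is then connected, for otherwise $T_k$ would be split between two disjoint closed sets. This proves (i).

For (ii), the degrees may differ by exponentially large factors, so the comparison of degrees used in~\cite{NJW,AC} is not available. We use instead the following lemma, proved in Appendix~\ref{pf:spec}.

\begin{lemma}\label{lem:spec}
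Let $W$ be symmetric, with entries in $[0,1]$ and zero diagonal, and let $I_1,\dots,I_K$ partition its $N$ indices. Suppose that entries between different parts are at most $w_0$. Suppose that each part is connected by edges of weight at least $w_1>0$ and contains an edge of weight at least $w_2>0$. Put $\zeta=KN^5w_0/(w_1w_2)$. If $\sqrt\zeta+K\zeta<1$, there are orthonormal vectors $e_1,\dots,e_K$ such that
\[
\|v_i-e_k\|\le2(\sqrt\zeta+K\zeta)\qquad\text{for all } k \text{ and } i\in I_k.
\]
\end{lemma}

We may take $w_0=\phi(\delta/\sigma)$, $w_1=\phi(2\eps/\sigma)$ and $w_2=\phi(\eta\eps/\sigma)$. Then $\zeta\to0$ by \eqref{eq:kernel}. The initialization therefore picks one row from each cluster, and $K$-means assigns every row correctly. For the Gaussian kernel, the stated condition gives $w_0/(w_1w_2)\le N^{-11/2}$. \qed

\subsection{Preliminaries for the lower bounds}\label{pf:prelim}

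{\bf Units.} Let $\Delta=cr_d$. We measure lengths in units of $\Delta$, and $\Lambda_k$ in units of $aN\Delta^{d_k}$. In dimension $d$, a unit of mass is thus $c^d\log N$ expected points. Each construction lies in a cube of side $2n+3$, where $n\asymp1/\Delta$ and $n\Delta$ is small, so a translate fits in $[0,1]^D$. We need a gap of at least 1. Regularity for some $b$ follows from
\begin{equation}\label{eq:unit}
\Lambda_k(B(x,s))\ge s^{d_k}\quad(x\in T_k,\ s\le n),\qquad \Lambda_k(B(x,s))\prec s^{d_k}\quad(\text{all }x,s).
\end{equation}
The density of $\Lambda_k$ with respect to $d_k$-volume on $T_k$ will lie between two positive constants. So \eqref{eq:unit} also gives $T_k\in\mathcal S_{d_k}(\kappa)$ for a constant $\kappa$.

{\bf Poisson sampling.} We draw $(\Lambda_1,\Lambda_2)$ at random and then take the clusters to be independent Poisson processes with these intensities. The method is extended arbitrarily to other sample sizes. Let $p$ be the probability that both clusters have expected size $N/2$. Let $q$ be the probability that the error rate is at most a given value. A Poisson variable with mean $N/2$ equals its mean with probability $\asymp N^{-1/2}$, and given their number the points of a Poisson process are i.i.d. By conditioning and averaging, there is a fixed model with $N_1=N_2=N/2$ in which the error rate is at most that value with probability
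\begin{equation}\label{eq:depois}
O(Nq/p).
\end{equation}

{\bf Erasures.} Each construction has $M$ independent {\em sites}, and site $i$ carries a fair bit $\theta_i\in\{1,2\}$. The unlabeled data $Y_i$ at that site has law $P_{\theta_i}$. The rest of the data is independent of the sites. Let $\nu$ be a measure of total mass $\pi$ with $\nu\le P_1$ and $\nu\le P_2$. Given $(\theta_i,Y_i)$, call site $i$ {\em erased} with probability $(d\nu/dP_{\theta_i})(Y_i)$. Then
\[
P(\theta_i=k,\ Y_i\in dy,\ i\text{ erased})=\tfrac12\nu(dy),\qquad k=1,2.
\]
So sites are erased independently, with probability $\pi$. Given the data and the set of erased sites, the bits of the erased sites are independent and fair.

\subsection{Proof of Theorem \ref{th:same}}\label{pf:same}

We build two rails joined by many long rungs and cut each rung once. The cut cannot be located, because many uncut places are empty too. Assume $\eta<1/6$. Fix $u\in(1/2,1]$ with $\alpha:=(cu)^d<1$, and let $L=\lfloor N^{(1+\alpha)/2}\rfloor$. We take $n\equiv2\pmod4$.

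{\bf The graph.} For $d=1$, use the grid $\{0,\dots,n\}\times\{0,1,2\}$. The rails $R_1$ and $R_2$ are its bottom and top rows. For $d=2$, use the grid $\{0,\dots,n\}^2$ and the interlocking combs
\begin{align*}
R_1&=\{(i,j): i=0,\ \text{ or }\ j\equiv0 \ (\mathrm{mod}\ 4)\text{ and } i\le n-2\},\\
R_2&=\{(i,j): i=n,\ \text{ or }\ j\equiv2 \ (\mathrm{mod}\ 4)\text{ and } i\ge2\}.
\end{align*}
The remaining vertices form a path that winds between the combs. For $d>2$, take the product of this configuration with $\{0,\dots,n\}^{d-2}$. In every case the rails are disjoint, connected and congruent. The remaining vertices form a product of paths, so one lattice path, going back and forth, visits each of them once.

This path has $\asymp n^d$ vertices, and all but $O(n^{d-1})$ of them are adjacent to both rails. Since $L\ll n^d$, it has $\asymp n^d$ stretches of $3L$ consecutive vertices whose two ends are adjacent to both rails. Sorting them by starting position modulo $3L$, we find $M\asymp n^d/L$ disjoint ones, with $M$ even. Join the first vertex of each to $R_1$ and the last to $R_2$. This gives $M$ {\em rungs}, each with $3L$ vertices and $3L+1$ edges. Keep only the rungs and the rails, the latter with all their internal lattice edges.

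The rungs are the sites. Call the middle $L$ vertices of a rung {\em heavy}. If $\theta_i=1$, delete one of the last $L$ edges of rung $i$, chosen uniformly. If $\theta_i=2$, delete one of the first $L$. The graph now has two components $G_1\supset R_1$ and $G_2\supset R_2$, and the heavy vertices of rung $i$ belong to $G_{\theta_i}$.

{\bf The measures.} Replace each vertex $z$ by a {\em block}. For $d\ge2$ this is the unit cube centered at $2z$. For $d=1$ it is the cross formed by two axis-parallel unit segments centered at $2z$. Replace each edge by a {\em neck} joining the two blocks. This is a $d$-dimensional box of length 1 around the line through their centers, whose cross-section is a $(d-1)$-cube of side $h\le1$. Let $T_k$ be the set obtained from $G_k$. It is connected and lies within sup-norm distance $1/2$ of $2G_k$. As $G_1$ and $G_2$ share no vertex, $\dist(T_1,T_2)\ge1$.

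Spread a mass $u^d$ uniformly on each neck. Give density $\Gamma'$ to the heavy blocks and $\Gamma$ to the other blocks, where $\Gamma'\ge\Gamma\ge u^dh^{1-d}$. We choose $h$, $\Gamma$, $n$ and $\Gamma'$ in this order.

{\bf Regularity.} If $y$ lies in a block of $T_k$, then
\begin{equation}\label{eq:block}
\Lambda_k(B(y,t))\ge c_1\Gamma t^d,\qquad t\le n,
\end{equation}
where $c_1>0$ depends only on $d$. For bounded $t$, the block itself provides this mass. For larger $t$, the ball contains $\succ t^d$ blocks of $R_k$.

Now let $x$ lie in a neck of $T_k$. Prolong the neck through its two blocks, to get a box of length 3 on which the density is at least $u^dh^{1-d}$. Let $g=h\sqrt{d-1}$ be the diameter of the cross-section, and let $s_0=2ug/(2u-1)$.
\begin{itemize}
\item If $s_0\le s\le u$, the ball $B(x,s)$ contains a slice of the box of length $2(s-g)\ge s/u$. Its mass is at least $u^{d-1}s\ge s^d$.
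\item If $s<s_0$, then $d\ge2$. The ball contains a cube inside the box of side $\min(h,s/\sqrt d)\ge s/C$, where $C$ depends only on $d$ and $u$. Its mass is at least $u^dh^{1-d}(s/C)^d$, which exceeds $s^d$ when $h$ is small.
\item If $u<s\le n$, take a point $y$ in an adjacent block with $\|x-y\|\le1/2$. Then $B(x,s)\supset B(y,(1-1/(2u))s)$. By \eqref{eq:block}, the mass exceeds $s^d$ when $\Gamma$ is large.
\end{itemize}
This proves the lower bound in \eqref{eq:unit}.

The total mass does not depend on the deletions, and we need it to equal $1/(a\Delta^d)$, which corresponds to $N$ points. With $\Gamma'=\Gamma$ it would be $O(\Gamma n^d)$. Choose $n\asymp1/\Delta$ so that this is at most $\eta/(a\Delta^d)$, and then raise $\Gamma'$ until the total is right. There are $ML\asymp n^d$ heavy blocks, so $\Gamma'$ stays bounded, and they carry a fraction at least $1-\eta$ of the mass. The upper bound in \eqref{eq:unit} follows, since the densities are bounded and the sets lie in $\bbR^d$, or in a ladder of bounded width when $d=1$.

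{\bf Balance.} The rails have equal masses. So the difference between the masses of $\Lambda_1$ and $\Lambda_2$ is a sum of $M$ independent, identically distributed, symmetric terms. Each has the form $\pm(m_1-2jm_2)$ with $0\le j<L$, where $m_1$ is the mass of a cut rung and $m_2$ is that of a neck plus a non-heavy block. A sum $S$ of $M/2$ such terms takes $O(M^2L)=O(N^2)$ values. By symmetry and the Cauchy--Schwarz inequality,
\[
p=\sum_yP(S=y)P(S=-y)=\sum_yP(S=y)^2\succ N^{-2}.
\]

{\bf Errors.} Let $P_0$ be the law of the Poisson process on an uncut rung. A neck has $\alpha\log N$ expected points. So under $P_0$ the necks are empty independently, each with probability $N^{-\alpha}$. Deleting a neck amounts to conditioning on its being empty. Therefore
\[
\frac{dP_1}{dP_0}=\frac{N^\alpha}{L}\,\#\{\text{empty necks among the last }L\}.
\]
Under $P_0$ this has mean 1 and variance at most $N^\alpha/L\to0$. The same holds for $P_2$. Taking $\nu=\min(P_1,P_2)$, we get $\pi\to1$.

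Let $H_i$ be the number of points in the heavy blocks of rung $i$. It is Poisson with a mean $H$ such that $(1-\eta)N\le MH\le N$. Both $M$ and $H$ grow at least like a power of $N$. By Chernoff's bound, outside an event of probability $O(\exp(-N^\beta))$ for some $\beta>0$, at least $(1-\eta)M$ rungs are erased and every $H_i$ lies in $[(1-\eta)H,2H]$.

Condition on such data and erasures and on the output of the method, and fix a naming of the groups. The numbers of mistakes in the heavy blocks of the erased rungs are then independent. The $i$th lies in $[0,2H]$ and has mean $H_i/2$. Their sum has mean at least $(1-\eta)^3N/2$. By Hoeffding's inequality, it falls $\eta N$ below its mean with probability at most $\exp(-\eta^2M/2)$. There are two namings, so the probability $q$ that the error rate is at most $1/2-3\eta$ decays faster than any power of $N$. We conclude by \eqref{eq:depois}, after replacing $\eta$ by $\eta/3$. \qed

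\subsection{Proof of Theorem \ref{th:mixed}}\label{pf:mixed}

Here an isolated point may be the only point on a spike of the first cluster or the only point in a column of the second. Fix $u>1$ with $\alpha:=(cu)^d<\gamma$. We take $n$ even.

{\bf The measures.} We work in $\bbR^{d'}$ and call the last coordinate the height. The set $T_1$ contains the {\em base} $[0,2n]^d\times\{0\}^{d'-d}$. The set $T_2$ contains the {\em top} $[0,2n]^{d'-1}\times[3,2n+3]$. The sites are indexed by the $M=n^d$ points $z\in\{0,2,\dots,2n-2\}^d\times\{0\}^{d'-d}$. Let $h\le1/2$. If $\theta_z=1$, draw $v$ uniformly from $[0,h]^{d'-d}$ and add to $T_1$ the {\em spike}
\[
z+\big\{(y,tv,t):\ y\in[0,h]^{d-1},\ 0\le t\le1+h\big\},
\]
with a mass $u^d$ spread uniformly on it. If $\theta_z=2$, add to $T_2$ the {\em column}
\[
z+[0,1]^{d'-1}\times[1,3],
\]
with density $\Gamma'$. The data at the site consists of the points on this spike or in this column.

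Both sets are connected. The base has height 0, while $T_2$ has height at least 1. The spike at $z$ lies in $z+[0,1]^{d'-1}\times[0,3/2]$, so it is at distance at least 1 from the top and from the columns at other sites. Hence $\dist(T_1,T_2)\ge1$.

{\bf Regularity.} Suppose that the densities on the base, the top and the columns are at least a large constant $\Gamma$. The lower bound in \eqref{eq:unit} is then clear for $x$ in the base or the top. For $x$ in a column, use the column if $s\le4$, and a ball of radius $s/2$ centered in the top if $s>4$.

A spike is a rectangular box whose cross-section has diameter $g=h\sqrt{d-1}$. Its length is at most $\sqrt u$ when $h$ is small. Let $x$ lie on it, and let $s_0=g/(1-u^{-1/2})$.
\begin{itemize}
\item If $s_0\le s\le u$, the ball $B(x,s)$ contains either the whole spike or a slice of length $s-g\ge s/\sqrt u$. Its mass is at least $\min(u^d,u^{d-1}s)\ge s^d$.
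\item If $s<s_0$, then $d\ge2$ and the density is at least $u^{d-1/2}h^{1-d}$. As for the necks, the mass exceeds $s^d$ when $h$ is small.
\item If $u<s\le n$, the ball contains a ball of radius $(1-u^{-1/2})s$ centered in the base. Its mass exceeds $s^d$ when $\Gamma$ is large.
\end{itemize}

With $h$ and $\Gamma$ fixed, choose $n\asymp1/\Delta$ so that, at density $\Gamma$, the base and the top would each have at most $N/8$ expected points, and so would $M$ spikes. Let $\Gamma'\ge\Gamma$ be a constant, to be chosen last. The columns have $O(Nr_d^{d'-d})=o(N)$ expected points in all. So, for large $N$, there are bounded uniform densities on the base and the top, both at least $\Gamma$, for which both clusters have expected size $N/2$ whenever exactly half of the bits equal 1. We use these densities. Then $p\ge1/(M+1)\succ1/N$.

The upper bound in \eqref{eq:unit} is clear for $T_2$ and for the base. A ball of radius $s$ meets $O(1+s^d)$ spikes, and each contributes a mass $O(\min(s^d,1))$. So it also holds for $T_1$.

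{\bf Errors.} Let $Q=z+[0,h]^{d'-1}\times[1,1+h]$. We compare $P_1$ and $P_2$ on the configurations that consist of a single point, located in $Q$. After averaging over $v$, a uniform point on the spike has a Lebesgue density on $\bbR^{d'}$. At a point of $Q$ of height $t$, this density equals
\[
(1+h)^{-1}h^{1-d}(th)^{d-d'}\ge1/2.
\]
The spike has exactly one point with probability $\alpha N^{-\alpha}\log N$, whatever $v$ is. So, for large $N$, $P_1$ has density at least $N^{-\alpha}$ on these configurations. A column has volume 2 and $\lambda=\Gamma'aN\Delta^{d'}$ expected points per unit volume, and $\lambda\to0$. So $P_2$ has density $\lambda e^{-2\lambda}\ge\lambda/2$ on them. Let $\nu$ have density $\min(N^{-\alpha},\lambda/2)$ on these configurations and vanish elsewhere. Then
\begin{equation}\label{eq:overlap}
M\pi=Mh^{d'}\min(N^{-\alpha},\lambda/2)\ge c_2\min\Big(\frac{N^{1-\alpha}}{\log N},\ \Gamma'Nr_d^{\,d'-d}\Big),
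\end{equation}
where $c_2>0$ does not depend on $\Gamma'$. Since $d'\le2d$, we have $Nr_d^{d'-d}\ge Nr_d^d=(\log N)/a$. We can therefore fix $\Gamma'$ so that $M\pi\ge48\log N$ for large $N$.

The single point at an erased site $z$ has label $\theta_z$. For a fixed naming of the groups, the number of mistakes at erased sites is thus $\Bin(M,\pi/2)$. By Chernoff's bound, it is at most $M\pi/4$ with probability at most $\exp(-M\pi/16)\le N^{-3}$. So the error rate is at most $M\pi/(4N)$ with probability $q\le2N^{-3}$, and \eqref{eq:depois} is $O(1/N)$. The theorem follows from \eqref{eq:overlap}, because $\alpha<\gamma$. \qed

\subsection{Proof of Proposition \ref{prop:rate}}\label{pf:rate}

Choose $\eta$ so that $\beta:=(c/(1+2\eta))^d>\gamma$. As in Section~\ref{pf:main}, $N(N\eps^{d+1})^D\to0$. So, with high probability, no point of $\cX_2$ has $D$ other points of $\cX_2$ within $\eta\eps$. Every core point is then within $\eta\eps$ of $T_1$, and $U\subset B(T_1,(1+\eta)\eps)$ misses $T_2$.

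By Lemma~\ref{lem:cover}(i), a point $x\in\cX_1$ lies in $U$ whenever $B(x,\eps)$ contains $mA$ other points of $\cX_1$. We have $\Lambda_1(B(x,\eps))\ge\beta\log N$ and $N_1\asymp N$. So, by Lemma~\ref{lem:cover}(ii), this fails with probability at most $N^{-\beta+o(1)}$. Markov's inequality completes the proof. \qed

\appendix
\section{Proofs of Auxiliary Results}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:cover}}\label{pf:cover}

By comparing volumes, a ball of radius $\eps$ is covered by at most $A$ balls of radius $\eta\eps/2$. The pigeonhole principle gives (i).

For (ii), by monotonicity we may assume $np=\beta\log n$. The probability of each value $i<mA$ is at most $(np)^i(1-p)^{n-i}=n^{-\beta+o(1)}$.

For (iii), let $Y$ be a maximal subset of $T$ with pairwise distances above $\eta\eps$. By the covering above, any ball of radius $\eps$ contains at most $A$ points of $Y$. Hence $\sum_{y\in Y}\Psi(B(y,\eps))\le A$, and so $\#Y\le An/\log n$. By (ii) and a union bound, with probability at least $1-n^{-\eta+o(1)}$, every ball $B(y,(1-\eta)\eps)$ with $y\in Y$ contains $mA$ points of $\cX\setminus F$. By (i), $m$ of these are within $\eta\eps$ of one another. Any of them serves as $z$ for all $x\in B(y,\eta\eps)$, and these balls cover $T$. \qed

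\subsection{Proof of Lemma \ref{lem:spec}}\label{pf:spec}

Let $V_k=\sum_{i\in I_k}D_i$, so that $w_2\le V_k\le N^2$. The Rayleigh quotient of $I-Z$ at the vector $(\sqrt{D_i}\,y_i)_i$ is
\[
\sum_{i<j}W_{ij}(y_i-y_j)^2\Big/\sum_iD_iy_i^2 .
\]
If $y$ equals a constant $t_k$ on each $I_k$, the numerator is at most $w_0N\sum_iy_i^2\le w_0N^2\sum_kt_k^2$, and the denominator is at least $w_2\sum_kt_k^2$. By the min-max principle, the $K$ smallest eigenvalues of $I-Z$ are at most $N^2w_0/w_2$.

Write the $i$th row of the eigenvector matrix as $\sqrt{D_i}\,f_i$, with $f_i\in\bbR^K$. Summing over the $K$ eigenvectors gives
\[
\sum_{i<j}W_{ij}\|f_i-f_j\|^2\le KN^2w_0/w_2 .
\]
Two indices $i,j\in I_k$ are joined by a simple path with fewer than $N$ edges, all of weight at least $w_1$. The Cauchy--Schwarz inequality along this path gives $\|f_i-f_j\|^2\le KN^3w_0/(w_1w_2)$. Let $\bar f_k=V_k^{-1}\sum_{i\in I_k}D_if_i$. By convexity,
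\begin{equation}\label{eq:osc}
V_k\|f_i-\bar f_k\|^2\le\zeta,\qquad i\in I_k.
\end{equation}
Since the eigenvectors are orthonormal,
\[
I=\sum_iD_if_if_i^T=\sum_kV_k\bar f_k\bar f_k^T+\sum_k\sum_{i\in I_k}D_i(f_i-\bar f_k)(f_i-\bar f_k)^T .
\]
The last term is positive semidefinite, and by \eqref{eq:osc} its trace is at most $K\zeta$. So the $K\times K$ matrix with rows $\sqrt{V_k}\,\bar f_k$ has its singular values in $[1-K\zeta,1]$. Replacing them by 1 gives an orthogonal matrix, whose rows $e_k$ satisfy $\|\sqrt{V_k}\,\bar f_k-e_k\|\le K\zeta$. With \eqref{eq:osc}, we get
\[
\|\sqrt{V_k}\,f_i-e_k\|\le\sqrt\zeta+K\zeta<1,\qquad i\in I_k.
\]
Thus $f_i\ne0$ and $v_i=f_i/\|f_i\|$. Normalizing a vector at most doubles its distance to a unit vector, which gives the claim. \qed

\end{document}
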